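# A Square-Root Law for Bandwidth-Limited Distributed Submodular Bandit Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much coordination performance a given bandwidth can guarantee in distributed bandit submodular maximization. We use the model of Xu and Tzoumas, where the objective is 2nd-order submodular and agents exchange only their current actions, over one hop. For curvature $\kappa$, their main theorem guarantees a fraction $1-\kappa$ of the optimum, plus $\kappa(1-\kappa)$ times a run-dependent *Value of Coordination*. We raise this coefficient to $1-\kappa$, which is best possible. We then characterize the best run-independent ratio. If each agent can reach all others but can hear only a fraction $p$ of them at a time, this ratio is
$$1-\kappa+\Theta\big(\kappa\sqrt{(1-\kappa)p}+\kappa p\big),$$
with universal constants. Our algorithm samples its neighbors at random, has a closed-form ratio, and has a regret term independent of the neighborhood sizes. For large bandwidths and $p\ge0.62$, its ratio is within $0.01$ of the best attainable in subexponentially many rounds.

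## I. Introduction

Teams of cameras and mobile robots are expected to monitor, map, and track over mesh networks. Their coordination faces three obstacles:

*(a) Bandwidth:* An agent can listen to only some of the agents in its range.

*(b) Message size:* Slow radios make relays and long messages impractical.

*(c) Unknown objective:* An agent can evaluate only the actions that it and its neighbors have just executed.

Without these obstacles, submodular coordination is well understood. For curvature $\kappa$, Sequential Greedy achieves $1/(1+\kappa)$ [2], [3], and the best ratio with polynomially many evaluations is $1-\kappa/e$ [4]. Distributed online methods reach $1-\kappa/e$ [5], or $1-1/e$ with bandit feedback [6], by propagating information across the network.

With restricted information, the known guarantees are of two kinds. For general submodular objectives, greedy degrades with the number of agents that decide independently [7], [8], and evaluations on $k$-element sets cannot guarantee more than $k/n$ for solutions of size $n$ [9]. For 2nd-order submodular objectives, the bounds in [10]–[13] start from a ratio of at most $1/(1+\kappa)$ and subtract a penalty for overlap with the agents that are not heard.

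Xu and Tzoumas [1] address (a)–(c) together. Their algorithm, Anaconda, learns actions and neighborhoods. In the notation of Section II, their main theorem [1, Theorem 1] bounds its average value by
$$F\ge(1-\kappa)\,\mathsf{OPT}+\kappa(1-\kappa)\,\rho\,C^\star-\tilde O\Big(n\sqrt{(\bar\alpha^2|\bar{\mathcal M}|+|\bar{\mathcal V}|)/T}\Big).\tag{1}$$
Here $C^\star$ is the total Value of Coordination (VoC) of the best neighborhoods in hindsight, $\rho\in[1-1/e,1]$, and bars denote maxima over agents. The bound is vacuous at $\kappa=1$. Also, since $C^\star$ depends on the run, it does not say what ratio above $1-\kappa$ a given bandwidth secures.

**Contributions.** Let $p$ be the fraction of its reachable agents that each agent can hear.

*a) A sharp VoC bound.* For Anaconda itself, we replace $\kappa(1-\kappa)$ by the optimal coefficient $1-\kappa$. We also prove a bandwidth-dependent ratio that stays positive at $\kappa=1$ (Theorem 1).

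*b) A square-root gain.* Sampling the neighbors gives a closed-form ratio that grows like $\sqrt p$ for $\kappa<1$ and reaches $1-\kappa/e$ at $p=1$. Only overlap with *unreachable* agents is penalized, and the term $\bar\alpha^2|\bar{\mathcal M}|$ disappears (Theorem 2).

*c) Matching limits.* No algorithm improves our gain over $1-\kappa$ by more than a universal factor. The factor is asymptotically at most $3$ for small $p$ and large bandwidths (Theorem 3 and Corollary 1).

**Comparison with earlier techniques.** Splitting off a modular part follows [4], [14]. Passing from individual regret to team value is a smoothness argument [15], and the use of one bandit per greedy step is due to [16]. Exponentially weighted sampling rates originate in [17]. At $p=1$, our weights and ratio are essentially those of [4], [5], [18], and we claim no novelty there. Randomized neighborhoods appear in [10], and as an experimental baseline in [1]. Our hard instances hide a planted solution, as in [9], [19].

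The new ingredients are an extrapolation, by convexity, from the observable sampling rates to the unobservable ones, and hard instances that are 2nd-order submodular.

## II. Distributed Coordination under Bandwidth Constraints

We use the following notation:

- $\mathcal N$ is the set of $n$ agents. Their action sets $\mathcal V_i$ are disjoint, and $\mathcal V=\bigcup_i\mathcal V_i$.
- $f(a\mid\mathcal B)=f(\mathcal B\cup\{a\})-f(\mathcal B)$.
- $\mathsf{OPT}$ is the maximum of $f$ over joint actions, which contain one action per agent.

**Communication constraints.** Agent $i$ can be reached by the agents in $\mathcal M_i\subseteq\mathcal N\setminus\{i\}$, and can hear $\alpha_i\ge1$ of them per round. An isolated agent has $\mathcal M_i=\emptyset$. We fix $p\in(0,1]$ with $\alpha_i\ge p|\mathcal M_i|$ for all $i$.

**Definition 1 (Admissible Objective).** A function $f:2^{\mathcal V}\to\mathbb R$ is *admissible* if $f(\emptyset)=0$, it is non-decreasing and submodular, and it is 2nd-order submodular:
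$$f(a\mid\mathcal D)-f(a\mid\mathcal B\cup\mathcal D)\ge f(a\mid\mathcal C\cup\mathcal D)-f(a\mid\mathcal B\cup\mathcal C\cup\mathcal D)\tag{2}$$
for all $a$ and all pairwise disjoint $\mathcal B,\mathcal C,\mathcal D$.

Equivalently, $f(\emptyset)=0$ and its first, second, and third differences in distinct elements are respectively $\ge0$, $\le0$, and $\ge0$. Coverage functions are admissible [10].

**Definition 2 (Curvature [3]).** $f$ has curvature at most $\kappa\in(0,1]$ if $f(a\mid\mathcal B)\ge(1-\kappa)f(a)$ whenever $a\notin\mathcal B$.

**Problem 1 ([1]).** Let $f$ be admissible with curvature at most $\kappa$, scaled so that $f(a)\le1$ for all $a$. At each round $t\le T$, agent $i$ chooses $a_{i,t}\in\mathcal V_i$ and $\mathcal N_{i,t}\subseteq\mathcal M_i$ with $|\mathcal N_{i,t}|\le\alpha_i$. It may then evaluate $f$ on subsets of $\{a_{i,t}\}\cup\{a_{j,t}\}_{j\in\mathcal N_{i,t}}$. The goal is to maximize $\sum_tf(\mathcal A_t)$, where $\mathcal A_t=\{a_{i,t}\}_{i\in\mathcal N}$.

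We write $\bar{\mathbb E}$ for expectation over all randomness and a uniformly random round $t$, and we omit $t$ inside it. Let $F=\bar{\mathbb E}f(\mathcal A)$, and let $\mathcal A_{\mathcal S}=\{a_j\}_{j\in\mathcal S}$.

**Definition 3 (Value of Coordination [1]).** Let $\mathsf{VoC}(a_i;\mathcal S)=f(a_i)-f(a_i\mid\mathcal A_{\mathcal S})$, and
$$C=\sum_i\bar{\mathbb E}\,\mathsf{VoC}(a_i;\mathcal N_i),\qquad \Gamma=\sum_i\bar{\mathbb E}\,\mathsf{VoC}\big(a_i;\mathcal N\setminus(\mathcal M_i\cup\{i\})\big).$$

Thus $C$ is the overlap with the agents that are heard. The term $\Gamma$ is the centralization of information of [11], restricted to unreachable agents. It is zero if all agents are mutually reachable. By (2), it is also zero if no action overlaps an action of an unreachable agent, as for cameras whose radio range exceeds twice their sensing radius.

## III. Coordination with Sampled Neighborhoods

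We recall the two routines of Anaconda, and then present our neighbor rule, NeiSamp.

### A. Adversarial Bandit Problem

We use one external result.

**Lemma 1 (Exp3 [20, Theorem 3.1]).** Consider $m$ arms. Suppose each round's reward vector lies in $[0,1]^m$ and, given the past, is independent of that round's draw. Then Exp3 with learning rate $\sqrt{2\ln m/(mT)}$ has expected average regret at most $\sqrt{2m\ln m/T}$ against each fixed arm.

Accordingly, with $0\ln0=0$, define
$$\epsilon_A=\sum_i\sqrt{2|\mathcal V_i|\ln|\mathcal V_i|/T},\qquad \epsilon_i=\sqrt{2|\mathcal M_i|\ln|\mathcal M_i|/T},\qquad \epsilon_N=\sum_i\alpha_i\epsilon_i .$$

### B. Action Coordination

ActSel [1] runs Exp3 on $\mathcal V_i$ with reward $f(a_i\mid\mathcal A_{\mathcal N_i})$. We use it unchanged.

### C. Neighbor Selection

NeiSel [1] runs $\alpha_i$ copies of Exp3 on $\mathcal M_i$. Each copy draws one neighbor and is rewarded with the increase in VoC over the preceding copies' draws. Anaconda is ActSel combined with NeiSel.

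NeiSamp instead draws neighbors from a fixed distribution. Put
$$s=1+p-1/p,\qquad q=1+p+\kappa p^2/2.$$
Define a number $J$ and a probability measure $\phi$ on $[0,p]$ as follows, where $\delta_z$ is the point mass at $z$.

| Case | $J$ | $(J-\kappa)\,\phi$ |
|---|---|---|
| I: $s\le\kappa-1$ | $q+\sqrt{q^2-(1+\kappa p)^2}$ | $(J-\kappa)\delta_p$ |
| II: $\kappa-1<s\le0$ | $2+p$ | $(1-\kappa+s)\delta_0+p^{-1}\delta_p$ |
| III: $s>0$ | $e^s/p^2$ | $(1-\kappa)\delta_0+e^z\mathbf 1_{[0,s]}dz+(J-e^s)\delta_p$ |

**Algorithm 1 (NeiSamp for agent $i$).** At each round, with fresh randomness:

1. Draw $z\sim\phi$.
2. Mark each $j\in\mathcal M_i$ independently with probability $z$.
3. Listen to the marked agents. If there are more than $\alpha_i$, keep a uniformly random $\alpha_i$ of them.

The agents share the constants $p$ and $\kappa$. For $p\le\sqrt2-1$, Case I always applies and $\kappa$ need not be known.

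## IV. Suboptimality Guarantees

We first sharpen the bound for Anaconda, then give the bound for NeiSamp, and finally bound all algorithms. The proofs are in Appendices A and B.

### A. A Priori Bound for Learned Neighborhoods

**Theorem 1 (Sharpened VoC Bound).**

(a) ActSel, with either NeiSel or NeiSamp, guarantees
$$F\ge(1-\kappa)(\mathsf{OPT}+C)-\epsilon_A.\tag{3}$$
No larger coefficient of $C$ is valid for all $n$.

(b) Let $\xi\in[0,1-p]$ satisfy $b:=1-\kappa-\kappa\xi^2/(2p)\ge0$, and put $D=1+\kappa(\xi+p/2)$. Then Anaconda guarantees
$$F\ge\Big(1-\frac\kappa D\Big)\mathsf{OPT}+\frac bD\,C-\kappa(\xi+p)\Gamma-\epsilon_A-\epsilon_N.\tag{4}$$

The proof of (1) obtains the coefficient $\kappa(1-\kappa)$ for $C$, and then replaces $C$ by $\rho C^\star$ using [1, Lemma 3]. The same replacement in (3) gives (1) with its VoC term multiplied by $1/\kappa$, on every network. (Proposition 1 of [1] is printed with coefficient $1$. Its proof gives $\kappa(1-\kappa)$, and part (a) rules out $1$.)

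When $\Gamma=0$, part (b) gives Anaconda a run-independent ratio strictly above $1-\kappa$. At $\kappa=1$, this ratio is $p/(2+p)$.

### B. A Priori Bound for Sampled Neighborhoods

**Theorem 2 (Bandwidth-Dependent Approximation Performance).** Let $\theta=1-\frac12\sqrt{(1-p)/\min_i\alpha_i}$. On every network, ActSel with NeiSamp guarantees
$$F\ge r\,(\mathsf{OPT}-\Gamma-\epsilon_A),\qquad r=\theta\Big(1-\frac\kappa J\Big)+(1-\theta)\frac{1-\kappa}{1+\kappa p}.\tag{5}$$

The factor $\theta\ge1/2$ accounts for the truncation in Step 3. As the bandwidths grow, $r$ tends to $1-\kappa/J$. Its values, rounded down, are:

| $p$ | 0.01 | 0.1 | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|---|
| $\kappa=1/2$ | 0.549 | 0.652 | 0.729 | 0.800 | 0.814 | 0.816 |
| $\kappa=1$ | 0.019 | 0.173 | 0.360 | 0.555 | 0.629 | 0.632 |

For these two rows, the leading term of (1) is $1/2$ and $0$. The ratio $1/(1+\kappa)$ that [1] proves with *full* communication is $2/3$ and $1/2$.

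Intuitively, the square root comes from a dichotomy. An action's expected marginal gain is convex in the rate at which other agents are sampled. If it drops by a fraction $\sqrt p$ at rate $p$, the agents observe the overlap and account for it. Otherwise, convexity keeps it large up to a rate of order $\sqrt p$, well beyond what the agents can observe.

### C. Fundamental Limits

In this subsection, $\mathcal M_i=\mathcal N\setminus\{i\}$ and $\alpha_i=\alpha\in\{1,\dots,n-1\}$, so $\Gamma=0$. Put
$$p=\frac\alpha{n-1},\qquad\hat p=\frac{\alpha+1}n,\qquad\Delta(p)=p+\sqrt{p^2+2(1-\kappa)p}.$$

**Theorem 3 (Limits for All Algorithms).** Consider any randomized algorithm for Problem 1, even with unlimited computation and pooled observations.

(a) For every $T$, there is an instance with $\lceil10/\hat p\rceil$ actions per agent on which
$$F\le\big(1-\kappa+3\kappa\Delta(\hat p)\big)\mathsf{OPT}.$$

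(b) If $0<\varepsilon\le0.1$ and $1\le T\le\varepsilon e^{\varepsilon^2n/2}$, there is an instance with $\lceil2/\varepsilon\rceil$ actions per agent on which
$$F\le\big(1-\kappa e^{-\hat p}(1+\hat p^2)/2+3\varepsilon\big)\mathsf{OPT}.$$

Let $r^\star$ be the supremum of the ratios that some algorithm guarantees on every instance as $T\to\infty$, for given $\kappa,\alpha,n$.

**Corollary 1 (Square-Root Law).** For all $\kappa,\alpha,n$,
$$\tfrac18\kappa\min\{1,\Delta(p)\}\le r-(1-\kappa)\le r^\star-(1-\kappa)\le6\kappa\min\{1,\Delta(p)\}.$$
As $\alpha\to\infty$ and $p\to0$, the constants $1/8$ and $6$ become $1-o(1)$ and $3+o(1)$. Moreover, for $p\ge(\sqrt5-1)/2$, the limiting ratio $1-\kappa/J$ is within $0.01\kappa$ of the limiting bound $1-\kappa e^{-p}(1+p^2)/2$ of Theorem 3(b).

The square root requires (2). Without it, no algorithm exceeds $1-\kappa+1.1\kappa\hat p$ (Appendix B).

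## V. Decision Time Analysis

Let $\tau_f$ be the time to evaluate $f$ once, and $\tau_c$ the time to transmit one action.

**Corollary 2 (Convergence Time).** Counting evaluations and transmissions, ActSel with NeiSamp reaches $\epsilon_A\le\epsilon$ in time $O\big((\tau_f+\tau_c)\,n^2|\bar{\mathcal V}|\ln|\bar{\mathcal V}|/\epsilon^2\big)$.

This follows from the definition of $\epsilon_A$, since a round takes two evaluations and one transmission. In comparison, Anaconda uses up to $2\bar\alpha+3$ evaluations per round [1]. The error term in (1) falls to $\epsilon$ after $\tilde O\big(n^2(\bar\alpha^2|\bar{\mathcal M}|+|\bar{\mathcal V}|)/\epsilon^2\big)$ rounds.

## VI. Conclusion

We sharpened the a priori bound of [1] and determined, up to a universal factor, how much a given bandwidth can add to the ratio $1-\kappa$. Sampled neighborhoods attain this order. Learned neighborhoods can still do better on particular instances, through the term $C$ in (3).

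**Future work.** The exact optimal ratio for $p<1$ remains open, as does the optimal ratio for small action sets.

## Appendix A. Suboptimality Guarantees

We prove three lemmas, and then Theorems 1 and 2. Define
$$h(\mathcal B)=f(\mathcal B)-(1-\kappa)\sum_{a\in\mathcal B}f(a).$$
By Definition 2, $h$ is admissible. It satisfies $h(a)=\kappa f(a)$ and has the same VoC as $f$. With $W=\sum_i\bar{\mathbb E}f(a_i)$ and $H=\bar{\mathbb E}h(\mathcal A)$,
$$F=(1-\kappa)W+H.\tag{6}$$

**Lemma 2 (Convexity and Truncation).** Fix an action $a$ and a set of $m$ other actions. Let $\mu_l$ be the mean of $h(a\mid\cdot)$ over the $l$-element subsets of this set, and let $B_z\sim\mathrm{Bin}(m,z)$. Then $\mathbb E\mu_{B_z}$ is non-negative, non-increasing, and convex in $z$. If $pm\le\alpha_i$ and $z\le p$, then
$$\mathbb E\mu_{\min(B_z,\alpha_i)}\le\mathbb E\mu_{B_{\theta z}}.$$

*Proof.* Order the $m$ actions uniformly at random. Let $\mathcal B_l$ be the first $l$, and let $a'$ be the $(l+2)$-th. By (2),
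$$\mu_l-\mu_{l+1}=\mathbb E\big[h(a\mid\mathcal B_l)-h(a\mid\mathcal B_l\cup\{a'\})\big]\ge\mu_{l+1}-\mu_{l+2}.$$
So $\mu$ is convex. It is non-negative and non-increasing since $h$ is non-decreasing and submodular. The first two derivatives of $\mathbb E\mu_{B_z}$ are non-negative combinations of the first and second differences of $\mu$, respectively. This proves the first claim.

Write $\mu_l=\mu_0-\sum_{j=1}^mc_j\min(l,j)$ with $c_j\ge0$. For the second claim it suffices to show, for each $j$,
$$\mathbb E\min(B_z,\alpha_i,j)\ge\mathbb E\min(B_{\theta z},j).$$
For $j\le\alpha_i$, this is stochastic monotonicity. For $j>\alpha_i$, it suffices that $\mathbb E\min(B_z,\alpha_i)\ge\theta zm$. The left side is concave in $z$ and vanishes at $0$, so we may take $z=p$.

Put $\lambda=pm$, $d=\alpha_i-\lambda\ge0$, and $c=\sqrt{(1-p)/\alpha_i}\le1$. The variance of $B_p$ is $c^2\lambda(\lambda+d)$, so
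$$2\,\mathbb E(B_p-\alpha_i)_+=\mathbb E|B_p-\alpha_i|-d\le\sqrt{c^2\lambda(\lambda+d)+d^2}-d\le c\lambda .$$
Hence $\mathbb E\min(B_p,\alpha_i)\ge(1-c/2)\lambda\ge\theta pm$. ∎

Let $\mathcal R_z$ contain each agent independently with probability $z$, independently of the run. Define
$$\nu(z)=\sum_i\bar{\mathbb E}h(a_i\mid\mathcal A_{\mathcal R_z\setminus\{i\}}),\qquad\nu_i(z)=\bar{\mathbb E}h(a_i\mid\mathcal A_{\mathcal R_z\cap\mathcal M_i}).$$

**Lemma 3 (Marginal-Gain Profile).** The function $\nu$ is non-negative, non-increasing, and convex. Moreover,
$$\nu(0)=\kappa W,\qquad\int_0^z\nu=\bar{\mathbb E}h(\mathcal A_{\mathcal R_z})\le H,\qquad\sum_i\nu_i(z)\le\nu(z)+\Gamma .$$

*Proof.* The shape follows from Lemma 2, and $\nu(0)=\kappa W$ from $h(a)=\kappa f(a)$. The expected value of $h$ on a random subset is multilinear in the inclusion probabilities. Differentiating along the diagonal gives $\frac d{dz}\bar{\mathbb E}h(\mathcal A_{\mathcal R_z})=\nu(z)$. Finally, for $i\notin\mathcal S$, (2) and submodularity give
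$$h(a_i\mid\mathcal A_{\mathcal S\cap\mathcal M_i})-h(a_i\mid\mathcal A_{\mathcal S})\le\mathsf{VoC}(a_i;\mathcal S\setminus\mathcal M_i)\le\mathsf{VoC}\big(a_i;\mathcal N\setminus(\mathcal M_i\cup\{i\})\big).$$
Take $\mathcal S=\mathcal R_z\setminus\{i\}$, average, and sum over $i$. ∎

**Lemma 4 (Extrapolation).** Every continuous convex $v:[0,1]\to[0,\infty)$ satisfies
$$(J-\kappa)\,\mathbb E_{z\sim\phi}\Big[v(z)+\int_0^zv\Big]\le(1-\kappa)v(0)+J\int_0^1v.$$

*Proof.* In each case we reduce the claim to $m\,v(p)\le\int v\,d\pi$, where $\pi$ is a non-negative measure of mass $m$ with $\int(z-p)\,d\pi=0$. That inequality is Jensen's.

*Case I.* Put $u=1+\kappa p$. Then $J$ is the larger root of $\chi(x)=x^2-2qx+u^2$. We have
$$\chi(u)=2u(u-q)<0,\qquad\chi(u/p)=(u/p)(\kappa-1-s)\ge0.$$
Hence $u<J\le u/p$, and $\tau:=1-u/J\in(0,1-p]$. Since $v\ge0$, it suffices to show
$$(J-\kappa)v(p)\le(1-\kappa)v(0)+\kappa\int_0^pv+J\int_p^{p+\tau}v.$$
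The mass on the right is $1-\kappa+\kappa p+J\tau=J-\kappa$. Its moment about $p$ is $J\tau^2/2-(q-u)=\chi(J)/(2J)=0$.

*Case II.* The claim rearranges to
$$p^{-1}v(p)\le-s\,v(0)+(1+s)\int_0^pv+(2+p)\int_p^1v.$$
The coefficients are non-negative. Since $1+s=2+p-1/p$, the mass is $-s+(2+p)-1=1/p$. The first moment about $0$ is $(2+p)/2-p/2=1$, so the mean is $p$.

*Case III.* Since $\int_0^se^z\big(v(z)+\int_0^zv\big)dz=e^s\int_0^sv$, the claim rearranges to
$$(J-e^s)v(p)\le e^s\int_s^pv+J\int_p^1v.$$
Here $e^s=Jp^2$ and $p-s=(1-p)/p$. So the mass is $J(1-p^2)=J-e^s$. The moment about $p$ is $J(1-p)^2/2-e^s(p-s)^2/2=0$. ∎

**Proof of Theorem 1(a).** Let $\mathcal O=\{o_i\}_{i\in\mathcal N}$ be optimal. Under either neighbor rule, all agents' action and neighbor draws in a round are independent given the past. Lemma 1 therefore gives
$$W-C+\epsilon_A\ge(1-\kappa)\sum_if(o_i)+\sum_i\bar{\mathbb E}h(o_i\mid\mathcal A_{\mathcal N_i}).\tag{7}$$
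For every $\mathcal B\subseteq\mathcal V$, submodularity and monotonicity give $\sum_ih(o_i\mid\mathcal B)\ge h(\mathcal O)-h(\mathcal B)$. That is,
$$(1-\kappa)\sum_if(o_i)+\sum_ih(o_i\mid\mathcal B)\ge\mathsf{OPT}-h(\mathcal B).\tag{8}$$
Using $h(o_i\mid\mathcal A_{\mathcal N_i})\ge h(o_i\mid\mathcal A)$ and $\mathcal B=\mathcal A$, we obtain
$$W+H\ge\mathsf{OPT}+C-\epsilon_A.\tag{9}$$
By (6), $F\ge(1-\kappa)(W+H)$, which proves (3).

For sharpness, give each agent one action, let each hear another agent in every round, and take $f(\mathcal B)=(1-\kappa)|\mathcal B|+\kappa\min(|\mathcal B|,1)$. Then $F=\mathsf{OPT}=(1-\kappa)n+\kappa$ and $C=\kappa n$. So the coefficient of $C$ cannot exceed $1-\kappa+\kappa/n$. ∎

**Proof of Theorem 1(b).** Fix $i$. Let $\mathcal S_l$ be the set drawn by its first $l$ copies of Exp3, and let $U_l=\bar{\mathbb E}h(a_i\mid\mathcal A_{\mathcal S_l})$. For $0\le l<\alpha_i$ and $j\in\mathcal M_i$, Lemma 1 applied to copy $l+1$ gives
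$$\bar{\mathbb E}\big[h(a_i\mid\mathcal A_{\mathcal S_l})-h(a_i\mid\mathcal A_{\mathcal S_l\cup\{j\}})\big]\le U_l-U_{l+1}+\epsilon_i .$$
By (2), the decrease caused by adding several agents is at most the sum of their individual decreases. Since $|\mathcal M_i|\le\alpha_i/p$,
$$\nu_i(z)\ge\bar{\mathbb E}h\big(a_i\mid\mathcal A_{\mathcal S_l\cup(\mathcal R_z\cap\mathcal M_i)}\big)\ge U_l-\frac{z\alpha_i}p(U_l-U_{l+1}+\epsilon_i).$$

Put $\zeta=\xi+p\le1$ and $\zeta_l=\xi+lp/\alpha_i$. Integrate over $[0,\zeta_{l+1}]$, and use $\nu_i\ge0$, $U_l\ge0$, and $\zeta_{l+1}^2-2\zeta_{l+1}p/\alpha_i\le\zeta_l^2$. This gives
$$\int_0^\zeta\nu_i\ge\frac{\alpha_i}{2p}\big(\zeta_{l+1}^2U_{l+1}-\zeta_l^2U_l-\zeta^2\epsilon_i\big).$$
Averaging over $l$ telescopes to
$$\int_0^\zeta\nu_i\ge\frac1{2p}\big(\zeta^2U_{\alpha_i}-\xi^2U_0-\zeta^2\alpha_i\epsilon_i\big).$$
Over all agents, $U_0$ sums to $\kappa W$ and $U_{\alpha_i}$ sums to $\kappa W-C$. Lemma 3 thus yields
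$$H-(\xi+p/2)\kappa W\ge-\frac{\zeta^2}{2p}(C+\epsilon_N)-\zeta\Gamma.\tag{10}$$

By (6),
$$DF=(D-\kappa)(W+H)+\kappa\big[H-(\xi+p/2)\kappa W\big].$$
Substitute (9) and (10). The coefficient of $C$ is $D-\kappa-\kappa\zeta^2/(2p)=b$. Since $b\ge0$, we have $\kappa\zeta^2/(2p)\le D-\kappa\le1$, so $\epsilon_A$ and $\epsilon_N$ have coefficients of size at most $1$. Dividing by $D\ge1$ proves (4). ∎

**Proof of Theorem 2.** Given agent $i$'s rate $z$, the set $\mathcal N_i$ is independent of $\mathcal A$ and can be coupled as a subset of $\mathcal R_z$. All agents use the same $\phi$. Hence (7), (8) with $\mathcal B=\mathcal A_{\mathcal R_z}$, and Lemma 3 give
$$W-C+\epsilon_A\ge\mathsf{OPT}-\mathbb E_\phi\int_0^z\nu .$$
Given $z$, the size of $\mathcal N_i$ is distributed as $\min(B_z,\alpha_i)$ with $m=|\mathcal M_i|$, and $\mathcal N_i$ is uniform given its size. Lemmas 2 and 3 give
$$W-C=(1-\kappa)W+\sum_i\bar{\mathbb E}h(a_i\mid\mathcal A_{\mathcal N_i})\le(1-\kappa)W+\mathbb E_\phi\nu(\theta z)+\Gamma .$$
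Put $Q=\mathsf{OPT}-\Gamma-\epsilon_A$ and $v(z)=\nu(\theta z)\ge\nu(z)$. Then
$$Q\le(1-\kappa)W+\mathbb E_\phi\Big[v(z)+\int_0^zv\Big].\tag{11}$$

The function $v$ is convex, with $v(0)=\kappa W$ and $\int_0^1v\le H/\theta$. Multiplying (11) by $J-\kappa$ and applying Lemma 4 gives
$$(1-\kappa/J)\,Q\le(1-\kappa)W+H/\theta .$$
Also, $v\le\kappa W$ and $z\le p$, so (11) gives $Q\le(1+\kappa p)W$. Therefore
$$F=\theta\big[(1-\kappa)W+H/\theta\big]+(1-\theta)(1-\kappa)W\ge rQ.\qquad∎$$

## Appendix B. Fundamental Limits

**Construction.** Give each agent $K$ actions, and plant a uniformly random joint action $\mathcal O$. For $\mathcal B\subseteq\mathcal V$, write $x=|\mathcal B\cap\mathcal O|$ and $y=|\mathcal B\setminus\mathcal O|$. Every permitted evaluation has $x+y\le k:=\alpha+1$.

Call a $C^1$ function $P\ge0$ *regular* if $-P'$ is non-negative, non-increasing, and convex. Its $j$-th finite differences have sign $(-1)^j$ for $0\le j\le3$. Consider a product of a regular function of $x$ and a regular function of $y$. Its differences in distinct actions factor into one-variable differences, so they have the same sign pattern.

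Consequently, a function $\Psi$ that vanishes at $\emptyset$ and equals a constant minus a sum of such products is admissible. If all its singleton values equal $w>0$, then
$$f(\mathcal B)=(1-\kappa)|\mathcal B|+\kappa\Psi(\mathcal B)/w\tag{12}$$
is admissible, has singleton values $1$, and has curvature at most $\kappa$.

Both proofs use, for $d>0$, the function
$$G_d(t)=\begin{cases}e^{-t},&0\le t\le d,\\ e^{-d}\big(1+(1+d-t)_+^2\big)/2,&t\ge d.\end{cases}$$
It is regular: $-G_d'$ follows $e^{-t}$ up to $d$, then follows its tangent down to zero, and then stays zero.

**Proof of Theorem 3(a).** Let $K=\lceil10/\hat p\rceil$, $X=x/(2k)$, and $Y=y/(2k)$. Put $c=e^{-1/2}/2$ and $\beta=1/(2e)$. The function $P=G_{1/2}-c$ is regular. For $\lambda>0$, define $\Psi_1,\Psi_2$ by $\Psi_1(0)=\Psi_2(0)=0$ and
$$\Psi_1'(t)=\Psi_2'(t)=\lambda-\beta+ce^{-t}\qquad(t\le1/2),$$
$$\Psi_1'(t)=\lambda,\qquad\Psi_2'(t)=\big(\lambda-\beta(t-1/2)\big)_+\qquad(t\ge1/2).$$
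Both derivatives are continuous, non-negative, non-increasing, and convex. So on a bounded interval, each $\Psi_j$ is a constant minus a regular function. Hence
$$\Psi=P(0)^2-P(X)P(Y)+\Psi_1(X)+\Psi_2(Y)$$
is admissible.

For $X,Y\le1/2$, the terms in $e^{-X}$ alone and in $e^{-Y}$ alone cancel, leaving
$$\Psi=1-e^{-(X+Y)}+(\lambda-\beta)(X+Y).$$
Thus all singletons have the same value $w$, with $\lambda\le2kw\le\lambda+1-\beta$. Moreover, every permitted evaluation of (12) depends only on the size of the set. The algorithm's actions are therefore independent of $\mathcal O$.

Let $N=1/(2\hat p)$. Then $\Psi(\mathcal O)\ge\lambda N$, whereas each played joint action has $\mathbb EX=N/K$. Since
$$P(0)^2+2\int_0^{1/2}(ce^{-t}-\beta)\,dt<0.55,$$
we have $\Psi\le0.55+\lambda X+\lambda/2+e\lambda^2$ everywhere. Averaging also over $\mathcal O$,
$$\psi:=\frac{\bar{\mathbb E}\Psi(\mathcal A)}{\lambda N}\le1.1\hat p+\frac{1.1\hat p}\lambda+2e\hat p\lambda .$$

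Put $\omega=\lambda/(2kw)\le1$, so that $1/\omega-1\le(1-\beta)/\lambda$. For some $\mathcal O$,
$$\frac F{\mathsf{OPT}}\le\frac{1-\kappa+\kappa\omega\psi}{1-\kappa+\kappa\omega}\le1-\kappa+\kappa\Big[(1-\kappa)\Big(\frac1\omega-1\Big)+\psi\Big],$$
where the last step uses $1-\kappa+\kappa\omega\ge\omega$. The bracket is at most
$$1.1\hat p+\frac{(1-\beta)(1-\kappa)+1.1\hat p}\lambda+2e\hat p\lambda .$$
At the minimizing $\lambda$, this equals $1.1\hat p+\sqrt{(8e-4)(1-\kappa)\hat p+8.8e\hat p^2}$.

Let $S=\sqrt{\hat p^2+2(1-\kappa)\hat p}\ge\hat p$. Since $8e-4<18$ and $8.8e<24$, the radicand is at most $9S^2+15\hat p^2\le(3S+1.9\hat p)^2$. So the bracket is at most $3(S+\hat p)=3\Delta(\hat p)$. ∎

If (2) is not required, we may instead use the function $\Psi=x+\min(y,k)$ of [9] in (12). The evaluations again reveal nothing, $\mathsf{OPT}=n$, and $F\le(1-\kappa)n+\kappa(n/K+k)$ for some $\mathcal O$. This proves the claim after Corollary 1.

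**Proof of Theorem 3(b).** Let $K=\lceil2/\varepsilon\rceil$. Define the regular function $P(t)=e^{-t}$ on $[0,\varepsilon]$ and $P(t)=e^{-\varepsilon}(1+\varepsilon-t)$ on $[\varepsilon,1]$. Take
$$\Psi=1-P(x/n)\,G_{\hat p}(y/n).$$
If $x\le\varepsilon n$ and $y\le k$, then $\Psi=1-e^{-(x+y)/n}$. The hypothesis on $T$ implies $\varepsilon n\ge1$, so all singletons have value $w=1-e^{-1/n}\le1/n$.

Fix the algorithm's random seed, and run it against (12) with $\Psi$ replaced by $1-e^{-(x+y)/n}$. This reference run does not depend on $\mathcal O$. By Hoeffding's inequality, each of its joint actions has $x>\varepsilon n$ with probability at most $e^{-\varepsilon^2n/2}$. With probability at least $1-\varepsilon$, none does. In that event, by induction on the rounds, the true run equals the reference run.

Let $g=G_{\hat p}(1)=e^{-\hat p}(1+\hat p^2)/2\ge1/e>3\varepsilon$. In the above event, $\Psi(\mathcal A_t)\le1-e^{-\varepsilon}g\le1-g+\varepsilon$ for all $t$. Otherwise, $\Psi\le1$. Thus some $\mathcal O$ has $\bar{\mathbb E}\Psi(\mathcal A)\le1-g+2\varepsilon$.

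Put $L=(1-\kappa)n+\kappa(1-\varepsilon)/w$. Then $L\le1/w$, and $L\le\mathsf{OPT}$ since $\Psi(\mathcal O)\ge1-\varepsilon$. Hence
$$F\le L-\kappa(g-3\varepsilon)/w\le\big(1-\kappa(g-3\varepsilon)\big)\mathsf{OPT}.\qquad∎$$

**Proof of Corollary 1.** Theorem 2 gives $r\le r^\star$. The family in Theorem 3(a) is finite and independent of $T$, so one of its instances is hard for infinitely many $T$. The upper bounds then follow from $r^\star\le1$ and $\Delta(\hat p)\le(1+1/\alpha)\Delta(p)$.

For the lower bound, write $\Delta=\Delta(p)$ and $p'=(1-\kappa)p$. In Case I,
$$q^2-(1+\kappa p)^2\ge(p'+\kappa p^2/2)(2+p)\ge2p'+p^2,$$
so $J\ge1+\Delta$. In Case II, $J\ge2$. In Case III also $J\ge2$, because $\frac d{dp}\ln J=(1-1/p)^2\ge0$ and $J>2$ at $s=0$. By (5),
$$\frac{r-(1-\kappa)}\kappa\ge\theta\Big(1-\frac1J\Big)-(1-\theta)p'.\tag{13}$$
Also, $\Delta^2=2p\Delta+2p'\ge2p'(1+\Delta)$.

If $\Delta\le1$, the right side of (13) is at least
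$$\frac{\theta\Delta-(1-\theta)\Delta^2/2}{1+\Delta}.$$
This is at least $\Delta/8$, and it is $(1-o(1))\Delta$ as $\theta\to1$ and $p\to0$. If $\Delta>1$, the right side of (13) is at least
$$\tfrac12-\tfrac12\sqrt{1-p}\,\big(\tfrac12+p\big)\ge\tfrac12-\tfrac1{2\sqrt2}>\tfrac18 .$$

Finally, for $p\ge(\sqrt5-1)/2$, the two limiting ratios differ by $\kappa$ times $p^2e^{-s}-e^{-p}(1+p^2)/2$. This function has derivative $(1-p)^2(e^{-p}/2-e^{-s})\le0$, since $s\le p$. Its value at $p=(\sqrt5-1)/2$ is below $0.0096$. ∎
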